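# Exact Bilinear Models for Neural Networks without Hermite Transforms, with a Corrected Rademacher Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh (2025) state that a feedforward network of arbitrary topology is exactly a bilinear product of norm-bounded weight features and data features. They deduce a width-independent bound on Rademacher complexity. We give a half-page proof that such a representation exists, with their norm bounds, for all Borel activations. The proof needs no Hermite transform, energy assumption or recursion over layers. Our feature maps necessarily differ from theirs, which fail for the threshold activation. Their complexity bound is false, already for a ReLU network with one hidden layer. We replace it with a bound for Lipschitz networks of arbitrary topology whose dependence on the number of parameters is optimal.

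## 1 Introduction

Linear models are easy to analyse because parameters and data interact only through an inner product. This motivates the search for representations of a neural network of the form:

$$\mathbf f(\boldsymbol x;\Theta)=\langle\boldsymbol\Psi(\Theta),\boldsymbol\phi(\boldsymbol x)]_{\mathbf g}=\sum_i g_i\,\boldsymbol\Psi_{i:}(\Theta)\,\phi_i(\boldsymbol x)\tag{1}$$

where the metric $\mathbf g$ depends on neither $\boldsymbol x$ nor $\Theta$. Shilton et al. (2023) obtained models of this kind from Taylor expansions. The closest work to ours is Shilton et al. (2025), hereafter SGRV, which builds on Shilton et al. (2024). It expands each activation in Hermite polynomials and follows tensor features and their norms through every type of node. Other descriptions of networks in reproducing kernel Banach space (RKBS) include Bartolucci et al. (2024) and de la Higuera et al. (2026).

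The intended application is Rademacher complexity. Width-independent bounds are known under Frobenius-norm constraints (Neyshabur et al., 2015; Golowich et al., 2018) and under joint Frobenius and spectral constraints (Shamir, 2026). Theorem 4 of SGRV asserts one under spectral constraints alone, although Golowich et al. (2018) and Vardi et al. (2022) show that such constraints are insufficient.

We ask (1) how much machinery the representation needs, and (2) which complexity bound holds in the same setting. Neither Theorem 1 nor Theorem 4 of SGRV can be proved exactly as printed, since each has a counterexample. Our contributions are:

1. **Exact model (Theorem 1):** We prove every conclusion of their main result, Theorem 1, for new feature maps. We do not retain their formulas for the maps, which Section 2.1 shows to be incorrect in the stated generality.

2. **Rademacher complexity (Theorems 3 and 4):** We refute their bound by an explicit example and locate the error in its proof. We then prove a replacement and show that it is sharp in the number of parameters.

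The tools are classical. The main proof is the closure argument familiar from Fubini's theorem, and its single-series refinement is a Haar-type telescoping sum. Series of products $a(\Theta)b(\boldsymbol x)$ were studied for arbitrary functions by Davies (1974); see also Törnquist & Weiss (2009).

### 1.1 Mathematical Notations

**Vectors and matrices:** $\|\cdot\|_2$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Row $i$ of $\mathbf A$ is $\mathbf A_{i:}$, and $\mathbf e_a$ is a standard basis vector.

**Sets and functions:** $1_A$ is the indicator of $A$. The ReLU $[\cdot]_+$ acts elementwise.

## 2 Setting and Assumptions

We use the architecture of SGRV. Nodes $j=1,\dots,E$ form $D$ layers, and the parents $\mathbb A^{[j]}$ of node $j$ lie in the preceding layer. Starting from $\boldsymbol x^{[0]}=\boldsymbol x$:

$$\boldsymbol x^{[j]}=\mathop{\bigcirc}_{i\in\mathbb A^{[j]}}\mathbf W^{[i:j]\mathrm T}\boldsymbol\tau^{[i:j]}\big(\boldsymbol x^{[i]}\big)+\mathbf b^{[j]},\qquad \mathbf f(\boldsymbol x;\Theta)=\boldsymbol x^{[E]}\in\mathbb R^m\tag{2}$$

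At an *additive* node, $\bigcirc$ is a sum or a concatenation. At a *multiplicative* node, it is a Kronecker product or the multi-inner product $\sum_l u_lv_l\cdots$ of two or more vectors. Activations may be vector-valued. We assume:

1. **Bounded inputs:** $\boldsymbol x$ lies in the closed unit ball $\mathbb X\subset\mathbb R^n$.
2. **Bounded parameters:** $\Theta$ lies in the set $\mathbb W$ defined by $\|\mathbf W^{[i:j]}\|_2\le\omega^{[i:j]}$ and $\|\mathbf b^{[j]}\|_2\le\beta^{[j]}$. The bounds are positive, except that an unbiased node has no bias parameter and $\beta^{[j]}=0$.
3. **Measurable activations:** every $\boldsymbol\tau^{[i:j]}$ is Borel.

Write $\mathcal F=\{\mathbf f(\cdot;\Theta):\Theta\in\mathbb W\}$ and $\mathcal F^\star=\{\mathbf f(\boldsymbol x;\cdot):\boldsymbol x\in\mathbb X\}$.

Assumption 3 keeps only the measurability implicit in the finite-energy assumption of SGRV. Appendix A.4 shows why it must be read in the Borel sense.

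### 2.1 Characterization of Neural Activations

The features of SGRV are built so that, on each edge, the bilinear product equals the right side of their equation (3). In one dimension this is:

$$\tau(0)+\sum_{k\ge1}a_k\big(He_k(\zeta)-He_k(0)\big)\tag{3}$$

where $a_k$ are the Hermite coefficients of $\tau$. Finite energy does not make (3) equal to $\tau(\zeta)$.

Take $\tau=1_{(0,\infty)}$. Since $\tau-\frac12$ is odd away from $0$, we have $a_k=0$ for all even $k\ge2$. Every partial sum of (3) is therefore odd, whereas $\tau(1)=1$ and $\tau(-1)=0$. For the one-node network $w\tau(x)$ at $w=1$, their identity thus fails at one or both of $x=\pm1$.

Call an activation **regular** if there are continuous maps $\boldsymbol\tau_k$ such that, for each $\boldsymbol\zeta$, we have $\boldsymbol\tau_k(\boldsymbol\zeta)=\boldsymbol\tau(\boldsymbol\zeta)$ for all large $k$. Examples are:

- every continuous activation;
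- the threshold, using $\min\{1,[k\zeta]_+\}$;
- the normalization $\boldsymbol\zeta/\|\boldsymbol\zeta\|_2$, set to $\mathbf 0$ at the origin, using $\boldsymbol\zeta/\max\{\|\boldsymbol\zeta\|_2,1/k\}$.

These include all activations tabulated by SGRV, and hence their residual, attention and LayerNorm blocks.

## 3 Neural Networks in Reproducing Kernel Banach Space

The sum (1) need not converge absolutely, so the order of summation is part of the model. SGRV evaluate it as a nested series: the series for one layer is summed inside each term of the series for the next (their Appendix C.1). We allow nested series in the following sense.

**Definition 1** (Expansion). A *term* is a function $a(\Theta)b(\boldsymbol x)$ with $a$ and $b$ bounded, where $a$ may be vector-valued. *Expansions* are generated by two rules. A term is an expansion. A finite sum of expansions, or a series of expansions that converges at every point of $\mathbb X\times\mathbb W$, is an expansion.

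An expansion has countably many terms, and its order and bracketing do not depend on $(\boldsymbol x,\Theta)$.

**Theorem 1.** *Let $\mathbf f$ be a network (2) satisfying assumptions 1–3, and let $\psi,\phi>0$. There are feature maps $\boldsymbol\Psi:\mathbb W\to\mathbb R^{\infty\times m}$ and $\boldsymbol\phi:\mathbb X\to\mathbb R^\infty$, and a metric $\mathbf g\in\mathbb R^\infty$, such that (1) is an expansion of $\mathbf f$ and:*

$$\|\boldsymbol\Psi(\Theta)\|_F\le\psi\quad\forall\Theta\in\mathbb W,\qquad\|\boldsymbol\phi(\boldsymbol x)\|_2=\phi\quad\forall\boldsymbol x\in\mathbb X$$

*If the activations are regular, then (1) can be taken to be a single ordinary series.*

The complete proof is in Appendix A.1, and the additional single-series statement is proved in Appendix A.2. In outline, functions with expansions are closed under products and convergent series. They include indicators of rectangles, and so they include all Borel functions. The norms are then set by moving scale factors into $\mathbf g$.

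SGRV state their norm bounds with constants $\psi_\eta,\phi_\eta$ that tend to limits $\psi,\phi$ as $\eta\to0^+$. Theorem 1 accepts any positive constants, including these. Because the norm of our data features is constant, their remaining conclusions also follow: its limit is $\phi$ on the unit sphere and is positive at every $\boldsymbol x\ne\mathbf 0$.

An **RKBS** is a Banach space of functions on which every point evaluation is continuous. The single-series construction gives:

**Corollary 2.** *If the activations are Lipschitz on bounded sets, then $\mathbf f$ also has a representation (1) with:*

$$\mathbf g=\mathbf 1,\qquad\|\boldsymbol\phi(\boldsymbol x)\|_1=1,\qquad\sup_{i,\Theta}\|\boldsymbol\Psi_{i:}(\Theta)\|_2<\infty$$

*where $\boldsymbol\phi$ depends only on the input dimension. This continuous pairing places each of $\mathcal F$ and $\mathcal F^\star$ in a bounded subset of an RKBS.*

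See Appendix A.3 for the proof. The constants in Corollaries 2 and 3 of SGRV cannot be kept. For $f=wx+b$ with $\omega=\beta=1$ they give $|f|\le\sqrt2$, but $f$ attains the value $2$.

## 4 Rademacher Complexity Bounds

For independent samples $\boldsymbol x_k\sim\nu$, independent uniform signs $\epsilon_k$ and $h:\mathbb R^m\to\mathbb R$, let:

$$\mathcal R_N(h\circ\mathcal F)=\mathbb E\sup_{\Theta\in\mathbb W}\frac1N\sum_{k=1}^N\epsilon_k\,h\big(\mathbf f(\boldsymbol x_k;\Theta)\big)$$

For an unbiased, scalar-valued, layerwise ReLU network with all $\omega^{[i:j]}=1$, Theorem 4 and Corollary 5 of SGRV assert that $\mathcal R_N(\mathcal F)\le1/\sqrt N$. This is false.

**Theorem 3.** *Let $n$ be a power of two, let $\nu$ be uniform on $\mathbf e_1,\dots,\mathbf e_n$, and let:*

$$\mathcal F_n=\big\{\boldsymbol x\mapsto\mathbf v^{\mathrm T}[\mathbf A\boldsymbol x]_+\;:\;\mathbf A\in\mathbb R^{2n\times n},\ \|\mathbf A\|_2\le1,\ \|\mathbf v\|_2\le1\big\}$$

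*Then for every $N$:*

$$\mathcal R_N(\mathcal F_n)\ge\sqrt{\frac{n}{8(n+3N)}}\tag{4}$$

For $n=32$, the right side exceeds $1/\sqrt N$ whenever $N>32$. As $n\to\infty$ it tends to $1/\sqrt8$, so no bound independent of the layer dimensions can tend to zero with $N$. The proof, in Appendix B.1, is an explicit version of a mechanism used by Vardi et al. (2022): rectifying the entries of a well-conditioned sign matrix creates a large singular value.

The error in SGRV is in their Appendix F. The identity $\mathbb E\epsilon_k\epsilon_l=\delta_{k,l}$ is applied inside a supremum over $\Theta$, but the maximizing $\Theta$ depends on the signs.

Changing the features cannot repair this. Consider any representation (1) of $\mathcal F_n$ with norm bounds $\psi,\phi$ and $G=\sup_i|g_i|<\infty$. It converges absolutely, and Cauchy–Schwarz gives:

$$\mathcal R_N(\mathcal F_n)\le\frac{G\psi}N\,\mathbb E\Big\|\sum_k\epsilon_k\boldsymbol\phi(\boldsymbol x_k)\Big\|_2\le\frac{G\psi\phi}{\sqrt N}$$

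Comparing with (4) as $N\to\infty$ yields $G\psi\phi\ge\sqrt{n/24}$. Neither their representation theorem nor ours bounds the metric, and the feature norms alone do not control capacity.

For a valid bound, suppose the activations are Lipschitz on bounded sets. Define polynomials by $M_0(t)=1$ and:

$$U_{ij}(t)=t\,\omega^{[i:j]}\Big(\|\boldsymbol\tau^{[i:j]}(\mathbf 0)\|_2+L^{[i:j]}M_i(t)\Big),\qquad M_j(t)=t\beta^{[j]}+\begin{cases}\sum_{i\in\mathbb A^{[j]}}U_{ij}(t)&j\text{ additive}\\ \prod_{i\in\mathbb A^{[j]}}U_{ij}(t)&j\text{ multiplicative}\end{cases}\tag{5}$$

where $L^{[i:j]}>0$ is a Lipschitz constant of $\boldsymbol\tau^{[i:j]}$ on the ball of radius $M_i(1)$. Put $M=M_E(1)$ and $\kappa=M_E'(1)/M$. Since $M_E$ has nonnegative coefficients and no constant term, $1\le\kappa\le\deg M_E$.

**Theorem 4.** *Let $\mathbf f$ satisfy assumptions 1–3, with $P$ scalar parameters and activations that are Lipschitz on bounded sets. For every $\nu$ and every $L$-Lipschitz $h$:*

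$$\mathcal R_N(h\circ\mathcal F)\le LM\min\left\{1,\ 7\sqrt{\frac{P\ln(3\kappa)}N}\right\}\tag{6}$$

The proof, in Appendix B.2, is the standard covering argument in parameter space, applied to convolutional networks by Long & Sedghi (2020). The polynomial (5) extends it to all topologies (2). Its value bounds the output, and its derivative bounds the sensitivity to the parameters.

### 4.1 Standard Topologies and Sharpness

Consider an unbiased network with one node per layer and $\boldsymbol\tau(\mathbf 0)=\mathbf 0$. Then $M=\prod_jL^{[j-1:j]}\omega^{[j-1:j]}$, which is the constant in SGRV, and $\kappa=D$. Their equation (9) therefore becomes valid for these networks after multiplication by $7\sqrt{P\ln(3D)}$.

More generally, $\kappa\le D$ whenever all nodes are additive, as in ResNet. Theorem 4 also covers softmax attention, and LayerNorm with the usual denominator $\sqrt{\|\boldsymbol\zeta\|_2^2+\delta}$, $\delta>0$. It does not cover $\delta=0$.

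Particular architectures admit better bounds. In the generality of (2), however, both the factor $\sqrt P$ and the exclusion of arbitrary bounded activations are needed.

**Proposition 5.** *(a) For arbitrarily large $P$, there are a scalar network of depth three with $1$-Lipschitz activations, $M\le4$ and $\kappa\le3$, and a distribution on the unit sphere, such that for all $N$:*

$$\mathcal R_N(\mathcal F)\ge\tfrac14(1+45N/P)^{-1/2}$$

*(b) There is a seven-parameter network with one bounded Borel nonlinearity and $|f|\le1$ such that $\sup_\nu\mathcal R_N(\mathcal F)=1$ for all $N$, where $\nu$ ranges over distributions on the unit circle.*

See Appendix B.3 for the constructions.

## 5 Conclusions

An exact bilinear model with prescribed feature norms exists for every Borel feedforward network, and its existence follows from measurability alone. Such a model does not by itself constrain generalization. Under spectral constraints, Lipschitz networks satisfy (6), and its dependence on the number of parameters cannot be improved in general.

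## A Bilinear Representation - Proofs

### A.1 Proof of Theorem 1 - Representation and Norm-Bounds

**Representation.** Let $\mathcal E$ be the class of real functions on $\mathbb X\times\mathbb W$ that have an expansion. It contains the constants and is closed under finite sums and pointwise convergent series.

It is also closed under products. Given $F,G\in\mathcal E$ and a term $u$, multiplying every term of $G$ by $u$ gives an expansion of $uG$. Substituting this for each term $u$ of $F$ gives an expansion of $FG$.

The sets $A$ with $1_A\in\mathcal E$ therefore form a $\sigma$-algebra, since:

$$1_{A^c}=1-1_A,\qquad 1_{\bigcup_kA_k}=\sum_k1_{A_k}\prod_{l<k}(1-1_{A_l})$$

This $\sigma$-algebra contains all rectangles, whose indicators are terms. Every open set is a countable union of rectangles, so it contains all Borel sets.

A Borel function $F\ge0$ is the sum of its binary digits:

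$$F=\sum_{k\ge0}2^k1_{A_k}+\sum_{k\ge1}2^{-k}1_{A_{-k}},\qquad A_k=\{\lfloor2^{-k}F\rfloor\text{ is odd}\}$$

Hence $F\in\mathcal E$. Taking differences, $\mathcal E$ contains every real Borel function.

The network is a composition of Borel maps, so each of its $m$ coordinates lies in $\mathcal E$. Multiplying their expansions by $\mathbf e_1,\dots,\mathbf e_m$ and adding gives an expansion of $\mathbf f$. Label its terms $\mathbf a_i(\Theta)b_i(\boldsymbol x)$, $i\ge1$, adding zero terms if there are only finitely many. The labelling leaves the order of summation unchanged.

**Norm-bounds.** Choose $c_i>0$ bounding both $\|\mathbf a_i\|_2$ and $|b_i|$, and set:

$$\boldsymbol\Psi_{i:}=\frac{\psi\,\mathbf a_i}{2^ic_i},\qquad\phi_i=\frac{\phi\,b_i}{2^ic_i},\qquad g_i=\frac{4^ic_i^2}{\psi\phi}$$

Then $g_i\boldsymbol\Psi_{i:}\phi_i=\mathbf a_ib_i$, which proves (1). The squared norms are at most $\psi^2/3$ and $\phi^2/3$. Finally, prepend a coordinate with:

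$$\boldsymbol\Psi_{0:}=\mathbf 0,\qquad g_0=1,\qquad\phi_0(\boldsymbol x)=\Big(\phi^2-\sum_{i\ge1}\phi_i(\boldsymbol x)^2\Big)^{1/2}$$

This adds nothing to (1) and makes $\|\boldsymbol\phi(\boldsymbol x)\|_2=\phi$. ∎

### A.2 Proof of Theorem 1 - Single Series

Replace each regular activation by its $k$-th continuous approximant, and call the resulting network $\mathbf f_k$. At any fixed $(\boldsymbol x,\Theta)$, the original network evaluates its activations at finitely many points. Hence $\mathbf f_k(\boldsymbol x;\Theta)=\mathbf f(\boldsymbol x;\Theta)$ for all large $k$.

Each $\mathbf f_k$ is bounded and uniformly continuous on the compact set $\mathbb X\times\mathbb W$. Choose successively finer finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathbb X$ such that, for every $\Theta$, the function $\mathbf f_k(\cdot;\Theta)$ varies by at most $1/k$ on each cell of $\mathcal P_k$. Pick a point $\boldsymbol x_Q$ in each cell $Q$.

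For $Q\in\mathcal P_k$ with parent cell $Q'\in\mathcal P_{k-1}$, set:

$$\mathbf a_{k,Q}(\Theta)=\mathbf f_k(\boldsymbol x_Q;\Theta)-\mathbf f_{k-1}(\boldsymbol x_{Q'};\Theta)\tag{7}$$

omitting the second summand when $k=1$. List the terms $\mathbf a_{k,Q}(\Theta)1_Q(\boldsymbol x)$ in order of increasing $k$.

At each level, only the cell $Q_k$ containing $\boldsymbol x$ contributes. So every partial sum beyond the first level telescopes to some $\mathbf f_k(\boldsymbol x_{Q_k};\Theta)$, with $k\to\infty$ along the series. This value is within $1/k$ of $\mathbf f_k(\boldsymbol x;\Theta)$, so the series converges to $\mathbf f(\boldsymbol x;\Theta)$. Normalize as in A.1. ∎

### A.3 Proof of Corollary 2 - Continuity

The network is a composition of maps that are Lipschitz on bounded sets. It is therefore bounded and $\Lambda$-Lipschitz on $\mathbb X\times\mathbb W$ for some $\Lambda$.

Use (7) with $\mathbf f_k=\mathbf f$, and let $\mathcal P_k$ be the partition by half-open dyadic cubes of side $2^{-k}$. The series again telescopes to $\mathbf f$, and $\|\mathbf a_{k,Q}\|_2\le\Lambda\sqrt n\,2^{1-k}$ for $k\ge2$. Thus $\phi_{k,Q}=2^{-k}1_Q$ and $\boldsymbol\Psi_{k,Q}=2^k\mathbf a_{k,Q}$ have the stated properties.

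Map each bounded sequence $\mathbf w$ in $\mathbb R^m$ to the function $\sum_i\mathbf w_i\phi_i(\cdot)$. Every value of this function has norm at most $\sup_i\|\mathbf w_i\|_2$, so the map has a closed kernel. Its image, with the quotient norm, is an RKBS in which $\mathcal F$ is bounded. For $\mathcal F^\star$, apply the same argument to $v\mapsto\sum_iv_i\boldsymbol\Psi_{i:}(\cdot)$ on $\ell^1$. ∎

### A.4 The Borel Assumption

Let $C\subset[0,1]$ be the Cantor set. If ZFC is consistent, then it is consistent with ZFC that some $S\subset C\times C$ lies outside the $\sigma$-algebra generated by all rectangles $A\times B$, with $A,B\subset C$ arbitrary (Kunen, 1968; see also Miller, 1981).

The activation $1_S$ vanishes almost everywhere, so it is Lebesgue measurable and has finite energy. A network with hidden vector $(x,t)$, where $t$ is a bias, computes $1_S(x,t)$. Every expansion is measurable with respect to the rectangle $\sigma$-algebra, because terms are and pointwise limits preserve measurability. This network therefore has no expansion, and Theorem 1 for merely Lebesgue measurable activations is not provable in ZFC.

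## B Rademacher Complexity - Proofs

### B.1 Proof of Theorem 3 - Lower Bound

**Lemma 6.** *Let $\nu$ be uniform on distinct points $\mathbf u_1,\dots,\mathbf u_K$, and let $\gamma>0$. Suppose that for each $\mathbf s\in\{\pm1\}^K$ some $f\in\mathcal F$ satisfies $s_af(\mathbf u_a)\ge\gamma$ for all $a$. Then $\mathcal R_N(\mathcal F)\ge\gamma(1+3N/K)^{-1/2}$.*

*Proof.* Put $S_a=\sum_{k:\boldsymbol x_k=\mathbf u_a}\epsilon_k$ and $\mu=N/K$. Choosing $s_a$ with $s_aS_a=|S_a|$ gives $\mathcal R_N(\mathcal F)\ge\gamma\,\mathbb E|S_1|/\mu$. We have $\mathbb ES_1^2=\mu$ and $\mathbb ES_1^4\le\mu+3\mu^2$. Hölder's inequality now gives:

$$\mathbb E|S_1|\ge\frac{(\mathbb ES_1^2)^{3/2}}{(\mathbb ES_1^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}$$

which proves the lemma. ∎

Let $\mathbf h_1,\dots,\mathbf h_n$ be the columns of the normalized Sylvester–Hadamard matrix. They are orthonormal, their entries are $\pm1/\sqrt n$, and each has at least $n/2$ positive entries.

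Given $\mathbf s\in\{\pm1\}^n$, let column $a$ of $\mathbf A$ be $(\mathbf h_a,\mathbf 0)$ if $s_a=1$ and $(\mathbf 0,\mathbf h_a)$ otherwise. The columns are orthonormal, so $\|\mathbf A\|_2=1$. With the unit vector $\mathbf v=(\mathbf 1_n,-\mathbf 1_n)/\sqrt{2n}$:

$$s_a\,\mathbf v^{\mathrm T}[\mathbf A\mathbf e_a]_+\ge\frac n2\cdot\frac1{\sqrt n}\cdot\frac1{\sqrt{2n}}=\frac1{\sqrt8}$$

Lemma 6 with $K=n$ gives (4). ∎

### B.2 Proof of Theorem 4 - Upper Bound

**Sensitivity.** The set $\mathbb W$ is the unit ball of the norm on $\mathbb R^P$ given by the largest of the ratios $\|\mathbf W^{[i:j]}\|_2/\omega^{[i:j]}$ and, at biased nodes, $\|\mathbf b^{[j]}\|_2/\beta^{[j]}$. Fix an input, and let $\Theta,\tilde\Theta\in\mathbb W$ be at distance $d$. We claim:

$$\|\boldsymbol x^{[j]}\|_2\le M_j(1),\qquad\|\boldsymbol x^{[j]}-\tilde{\boldsymbol x}^{[j]}\|_2\le M_j'(1)\,d$$

Both hold for $j=0$. If they hold for a parent $i$ of $j$, then $\mathbf W^{[i:j]\mathrm T}\boldsymbol\tau^{[i:j]}(\boldsymbol x^{[i]})$ has norm at most $U_{ij}(1)$. It changes by at most:

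$$d\,\omega^{[i:j]}\Big(\|\boldsymbol\tau^{[i:j]}(\mathbf 0)\|_2+L^{[i:j]}M_i(1)\Big)+\omega^{[i:j]}L^{[i:j]}M_i'(1)\,d=U_{ij}'(1)\,d$$

At an additive node, apply the triangle inequality. At a multiplicative node, the operation is multilinear and its value has norm at most the product of the norms of its arguments. Changing one argument at a time then gives the product rule for $\prod_iU_{ij}$. The bias adds at most $\beta^{[j]}$ to the norm and $\beta^{[j]}d$ to the change. The claim follows by induction.

**Covering.** Subtracting a constant from $h$ does not change $\mathcal R_N$, so assume $h(\mathbf 0)=0$. Then $|h\circ\mathbf f|\le LM$, which is the first bound in (6). Also, $h\circ\mathbf f$ is $LM\kappa$-Lipschitz in $\Theta$.

Fix the sample and put $Z(\Theta)=\frac1N\sum_k\epsilon_kh(\mathbf f(\boldsymbol x_k;\Theta))$. We use the finite-class lemma of Massart (2000): for finite nonempty $V\subset[-c,c]^N$,

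$$\mathbb E\max_{\mathbf z\in V}\frac1N\sum_k\epsilon_kz_k\le c\sqrt{\frac{2\ln|V|}N}$$

By comparing volumes, for each $l\ge0$ there is a $(2^{-l}/\kappa)$-net $T_l\subset\mathbb W$ with $|T_l|\le(3\kappa2^l)^P\le(3\kappa)^{(l+1)P}$. Write $B=LM\sqrt{2P\ln(3\kappa)/N}$. The lemma gives $\mathbb E\max_{T_0}Z\le B$.

For $l\ge1$, pair each point of $T_l$ with a nearest point of $T_{l-1}$. The two corresponding functions differ by at most $2^{1-l}LM$, so the lemma gives:

$$\mathbb E\max_{T_l}Z\le\mathbb E\max_{T_{l-1}}Z+2^{1-l}\sqrt{l+1}\,B$$

By concavity of the square root, $\sum_{l\ge1}2^{-l}\sqrt{l+1}\le\sqrt3$. Since $\sup_{\mathbb W}Z\le\max_{T_l}Z+2^{-l}LM$, letting $l\to\infty$ yields $\mathbb E\sup_{\mathbb W}Z\le(1+2\sqrt3)B$. Averaging over the sample and using $\sqrt2(1+2\sqrt3)<7$ proves (6). ∎

### B.3 Proof of Proposition 5 - Sharpness

**(a)** We encode a sign pattern in the parameters and decode it with a Lipschitz activation, as in Magen & Shamir (2023), who build on a construction of Daniely and Granot.

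Let $n\ge2$ and $K=\binom n2$. Let $\mathbf u_1,\dots,\mathbf u_K$ be the unit vectors $(\mathbf e_p+\mathbf e_q)/\sqrt2$ with $p<q$. They are at mutual distance at least $1$. By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^K$ has at least $2^K$ points. Label $2^K$ of them $\mathbf z_{\mathbf s}$, for $\mathbf s\in\{\pm1\}^K$.

The assignment $\tau(\mathbf u_a,\mathbf z_{\mathbf s})=s_a/4$ is $1$-Lipschitz on this finite set of points $\mathbf p$. Extend it to $\mathbb R^{n+K}$ by McShane's formula $\min_{\mathbf p}\{\tau(\mathbf p)+\|\cdot-\mathbf p\|_2\}$, and clip the result to $[-\frac14,\frac14]$.

Build a network with all weight bounds equal to $1$:

- Layer one has two linear nodes, of dimensions $n$ and $1$.
- Layer two concatenates their linear images in $\mathbb R^n$ and $\mathbb R^K$, and adds a bias of norm at most $1$. This is the only bias.
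- Layer three applies $\tau$ and a scalar weight.

Then $P=3n^2+n+1\le15K$ and $M_E(t)=|\tau(\mathbf 0)|t+t^2+2t^3$, so $M\le4$ and $\kappa\le3$. The class contains $\boldsymbol x\mapsto\tau(\boldsymbol x,\mathbf z_{\mathbf s})$ for every $\mathbf s$. Apply Lemma 6 with $\gamma=\frac14$.

**(b)** Define $\tau(1/a,t)=(-1)^{\lfloor2^at\rfloor}$ for integers $a\ge1$, and $\tau=0$ elsewhere on $\mathbb R^2$. Consider $w\,\tau(\mathbf W^{\mathrm T}\boldsymbol x+\mathbf b)$ with $\boldsymbol x\in\mathbb R^2$ and all parameter bounds equal to $1$.

Take $w=1$, $\mathbf W=\mathrm{diag}(1,0)$ and $\mathbf b=(0,t)$ with $t\in[0,1)$. Choosing the first $K$ binary digits of $t$ realizes every sign pattern on the points $\mathbf u_a=(1/a,\sqrt{1-a^{-2}})$, $a\le K$. Apply Lemma 6 with $\gamma=1$ and let $K\to\infty$. ∎
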